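# Sharp thresholds for feature screening with ultrahigh dimensional binary data

Claude

*Autonomous unpublished manuscript*

Binary features in text classification are usually rare, and the classes may be numerous and unequal in size. In this article, we determine how much mutual information each of $s$ relevant features among $p$ must carry for exact selection to be possible, including the leading constant. No bound is imposed on the feature probabilities. When there are few classes, mutual information screening with a modified BIC-type criterion is optimal among all procedures. Its threshold depends on the class distribution only through the smallest class probability, and for polynomial $s$ it exceeds the Gaussian value $(\sqrt{\log p}+\sqrt{\log s})^2/n$ unless there are two equally likely classes. For a sufficiently large number $K$ of equally likely classes, the threshold becomes $2\sqrt K(\sqrt{\log p}+\sqrt{\log s})/n$. Ranking by mutual information is then suboptimal, and we construct a statistic that attains the threshold. Neither procedure needs to know $s$ or the signal strength.

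AMS 2000 subject classifications: Primary 62F07; secondary 62H30, 62C20.

Keywords and phrases: Feature screening, Minimax threshold, Mutual information, Naive Bayes, Selection consistency.

## 1. INTRODUCTION

A short document is commonly stored as a binary vector showing which words it contains. The vocabulary size $p$ may be far larger than the sample size $n$, and few words help to predict the class label. It is therefore standard to score the words one at a time and keep those with high scores. A basic question is how weak the relevant words can be before no method is able to find them.

Marginal screening in ultrahigh dimensions was developed by Fan and Lv [10]. Procedures for categorical responses have been built on the chi-square statistic [15], the mean-variance index [8], information gain [21] and distance correlation [23]. For binary features, Guan, Shan and Guo [11] showed that $L_0$-regularized naive Bayes (NB) amounts to thresholding the empirical mutual information. They proved that a suitable unknown threshold selects the true model, and that a BIC-type criterion selects a model containing it. They assume a fixed number of classes, probabilities bounded away from 0 and 1, and signals of constant size. These screening results give sufficient conditions and do not locate the weakest recoverable signal.

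Finer results exist for related problems. Bhattacharyya et al. [1] showed that, on fixed alphabets, the plug-in estimator separates zero information from information $\iota$ with about $1/\iota$ observations, up to logarithmic factors. Seyfried et al. [22] treated large alphabets, also up to logarithmic factors. Sharp constants for uniformity testing under total variation or norm separation appear in [12, 14, 18]. Butucea et al. [2] give the sharp selection threshold in the Gaussian shift model, which is $(\sqrt{\log p}+\sqrt{\log s})^2$ in Kullback–Leibler units. Selection between two known distributions and Gaussian group selection are studied in [3]. Moryoussef and Kipnis [20] found the classification boundary for Gaussian features when the number of classes grows like $\log p$.

In this article, we remove the boundedness assumption of [11], let the number of classes diverge, and obtain upper and lower bounds that agree up to a factor $1+o(1)$. The least favorable features are rare ones, and in general their thresholds differ from the Gaussian predictions. For equally likely, sufficiently large classes and $s=\lfloor p^a\rfloor$, the results give the sharp threshold for every number of classes. For much smaller $s$, one window with $K\asymp\log p$ remains where we obtain only the order.

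Section 2 presents the two procedures and the main results. Section 3 gives concluding remarks. The proofs are in the Appendices.

## 2. METHODOLOGY

### 2.1 Model and notations

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i\in\{0,1\}^p$, $Y_i\in\{1,\dots,K\}$ and $K\ge2$. Write $\pi_k=P(Y_i=k)>0$ and $\theta_{kj}=P(X_{ij}=1\mid Y_i=k)$. Class $k$ has $n_k$ observations, of which $N_{kj}$ contain feature $j$. We use the untruncated estimators $\hat\pi_k=n_k/n$ and $\hat\theta_{kj}=N_{kj}/n_k$.

For $x,y\ge0$, put $d(x,y)=x\log(x/y)-x+y$, with $d(0,y)=y$ and $d(x,0)=\infty$ for $x>0$. The Bernoulli divergence is $\mathrm{kl}(x,y)=d(x,y)+d(1-x,1-y)$. For nonnegative vectors $f,g$, write $\bar f=\sum_k\pi_kf_k$ and
$$D_\pi(g,f)=\sum_k\pi_kd(g_k,f_k),\qquad \mathrm{Ent}_\pi(f)=D_\pi(f,\bar f)=\min_cD_\pi(f,c),$$
where a scalar stands for a constant vector. Replacing $d$ by $\mathrm{kl}$ in these two expressions defines $\mathrm{KL}_\pi(q,\theta)$ and $I_\pi(\theta)=\mathrm{Ent}_\pi(\theta)+\mathrm{Ent}_\pi(1-\theta)$. The mutual information between feature $j$ and the label is $I_j=I_\pi(\theta_{\cdot j})$, and its estimator is $\hat I_j=I_{\hat\pi}(\hat\theta_{\cdot j})$. The true model is $\mathcal M_T=\{j:I_j>0\}$.

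For $1\le s\le p/2$, let $\mathcal P(\iota)$ consist of all distributions with class probabilities $\pi$, $|\mathcal M_T|\le s$, and $I_j\ge\iota$ for $j\in\mathcal M_T$. The features may be arbitrarily dependent. We abbreviate
$$L=\log p,\quad \ell=\log s,\quad \nu=\min_k\pi_k,\quad H=1+\log(1/\nu),\quad V=L+H\ell,$$
and define $\hat\nu,\hat H$ from $\hat\pi$ in the same way. All parameters may depend on $n$. The following is assumed in every asymptotic statement.

**Basic Setting:** $p\to\infty$ and $n\nu/H\to\infty$.

We say that a procedure $\widehat{\mathcal M}$ *attains* a sequence $T$ if, for every fixed $\varepsilon\in(0,1)$,
$$\inf_{P\in\mathcal P((1+\varepsilon)T/n)}P(\widehat{\mathcal M}=\mathcal M_T)\to1.$$
We say that $T$ is *necessary* if, for every fixed $\varepsilon\in(0,1)$,
$$\sup_{\widehat{\mathcal M}}\ \inf_{P\in\mathcal P((1-\varepsilon)T/n)}P(\widehat{\mathcal M}=\mathcal M_T)\to0.$$
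The supremum is over all procedures, including those that know $\pi$, $s$ and the signal strength. Our lower bounds use only NB models, in which the features are independent given the label.

### 2.2 Feature selection by a BIC-type criterion

As in [11], the maximized NB log-likelihood $\mathcal L(\mathcal M)$ of a model $\mathcal M$ equals $n\sum_{j\in\mathcal M}\hat I_j$ plus a constant. Hence the criterion $-2n^{-1}\mathcal L(\mathcal M)+2n^{-1}t|\mathcal M|$ is minimized by
$$\widehat{\mathcal M}=\{j:n\hat I_j>t\}.$$
The penalty in [11] corresponds to $t=(K-1)(\log n)/2$. In the spirit of the extended BIC [6], we let it grow with the dimension:
$$t=x+\sqrt{2Kx}+2K,\qquad x=L+\log L. \tag{1}$$
We begin with a finite-sample guarantee.

**Proposition 1.** *Condition on the labels, and suppose that $p\ge3$ and every class is observed. If $y>0$ and $nI_{\hat\pi}(\theta_{\cdot j})>\{\sqrt t+(\hat Hy)^{1/2}\}^2$ for all $j\in\mathcal M_T$, then $P(\widehat{\mathcal M}\ne\mathcal M_T)\le1/L+se^{-y}$.*

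The sharp threshold is the value of a four-variable problem. With the subscript $\nu$ denoting the weights $(\nu,1-\nu)$, define
$$\Psi_\nu(x,y)=\sup\{\mathrm{Ent}_\nu(f):f,g\in[0,\infty)^2,\ \mathrm{Ent}_\nu(g)\le x,\ D_\nu(g,f)\le y\}, \tag{2}$$
and put $\Psi=\Psi_\nu(L,\ell)$. Here $f$ describes a rare relevant word, with one frequency in the smallest class and another in all remaining classes. The vector $g$ describes counts that both a relevant and an irrelevant word can produce. This way of balancing two error exponents goes back to Hoeffding [13].

**Theorem 1.** *If $K+H=o(V)$ and $V=o(n\nu)$, then $\Psi$ is necessary, and $\widehat{\mathcal M}$ attains it.*

For fixed $\pi$, the conditions reduce to $p\to\infty$ and $\log p=o(n)$, the setting of [11]. Thus a data-driven criterion selects the true model exactly, and the required signal falls from a constant to the optimal level $\Psi/n\asymp\log p/n$. The next result describes $\Psi$.

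**Proposition 2.** *The function $\Psi_\nu$ is nondecreasing and homogeneous of degree one, and*
$$\max\{(\sqrt x+\sqrt y)^2,\ x+y\log(1/\nu)\}\le\Psi_\nu(x,y)\le(\sqrt x+\sqrt{Hy})^2. \tag{3}$$
*In particular, $V/2\le\Psi\le2V$. For $y>0$, the equality $\Psi_\nu(x,y)=(\sqrt x+\sqrt y)^2$ holds if and only if $\nu=1/2$.*

For example, with three equally likely classes and $s=\lfloor p^a\rfloor$, $0<a<1$, no procedure attains the Gaussian threshold.

### 2.3 Feature screening with many classes

When $K$ is large, the ranking by $\hat I_j$ itself breaks down. Take $\pi_k=1/K$, $K\to\infty$ and $K^2\le n$. By Pinsker's inequality, an irrelevant feature of frequency $1/2$ has
$$n\hat I_j\ge2\sum_kn_k(\hat\theta_{kj}-1/2)^2-O_P(1)=K/2+O_P(\sqrt K).$$
A feature confined to one class, with expected count $K/(3H)$, has $nI_j\ge(1-o(1))K/3$. By (A.3) below, it has $n\hat I_j\le(1+o_P(1))K/3$. So no cutoff recovers the true model, even at a signal of order $K/n$.

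We therefore change the statistic. Put $\tau=\sqrt{\hat\nu L}$. For a class of size $m\ge2$ with count $N$, and for $0<c\le1/2$, define
$$U=\frac{N(N-1)-2(m-1)cN+m(m-1)c^2}{(m-1)c(1-c)},\qquad Z=m\,\mathrm{kl}(N/m,c),$$
$$w_{m,c}(N)=1+\tau U+\tau^3e^{Z/2}. \tag{4}$$
The centered collision count $U$ detects weak signals spread over many classes. The last term detects a strong signal in a few classes. We sum the logarithms of these weights, which tames the heavy tail of $U$, as in Catoni's estimator [4] and, in a different form, the Huber statistic of [12].

For each $j$, first exchange 0 and 1 if necessary so that $S_j=\sum_iX_{ij}\le n/2$. Discard the feature if $S_j=0$, and otherwise put $c_j=\lfloor\sqrt{S_j}\rfloor^2/n$. Select
$$\widetilde{\mathcal M}=\Big\{j:\sum_{k=1}^K\log w_{n_k,c_j}(N_{kj})>\tilde t\Big\},\qquad \tilde t=L+\log L+3\tau L. \tag{5}$$
If $\tau\ge1/4$ or some $n_k<2$, set $\widetilde{\mathcal M}=\emptyset$. In all other cases the weights are positive, by (A.6). Finally, define
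$$\Gamma=2\sqrt{L/\nu}+\min_{0<b\le1/H}\Big(\frac b\nu+\frac\ell b\Big)=\begin{cases}2(\sqrt L+\sqrt\ell)/\sqrt\nu,&\nu H^2\ell\le1,\\ 2\sqrt{L/\nu}+(\nu H)^{-1}+H\ell,&\nu H^2\ell>1.\end{cases} \tag{6}$$

**Theorem 2.** *Suppose that $\nu L\to0$.*

*(a) For any class probabilities, $\widetilde{\mathcal M}$ attains $\Gamma$.*

*(b) If the classes are equally likely, and either $\nu H^2\ell\le1$ or $\ell=o(n\nu)$, then $\Gamma$ is necessary.*

For equally likely classes, the first branch of (6) is $2\sqrt K(\sqrt{\log p}+\sqrt{\log s})$. This is twice the value suggested by a chi-square approximation to $2n\hat I_j$. The two theorems combine into one formula and one procedure.

**Corollary 1.** *Suppose that the classes are equally likely and $V=o(n/K)$. Unless $K\asymp L\asymp V$ along a subsequence, $\max\{\Psi,\Gamma\}$ is necessary and is attained by $\widehat{\mathcal M}\cup\widetilde{\mathcal M}$. In particular, this holds for every sequence $K$ if $\ell\log L/L\to\infty$. If $K\asymp L\asymp V$, then $L$ is necessary and a constant multiple of $L$ is attained.*

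## 3. CONCLUDING REMARKS

We have found sharp signal thresholds for selecting binary features without any bound on their frequencies. They are attained by explicit marginal procedures that take $O(np)$ operations and allow arbitrary dependence among the features. The sharp constants are asymptotic, and we have not studied the procedures numerically.

Two cases are not settled. The first is the leading constant when $K\asymp\log p$ and $\log s=O(\log p/\log\log p)$. The second is a matching lower bound for many unequal classes, for which Theorem 2 gives only a sufficient condition.

## APPENDIX A. TECHNICAL LEMMAS

We first collect some elementary facts. The function $d$ is jointly convex and homogeneous of degree one. Hence adding the same positive constant to both arguments does not increase it. The inequality $\log z\le z-1$ gives
$$(\sqrt x-\sqrt y)^2\le d(x,y)\le(x-y)^2/y. \tag{A.1}$$
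We have $d(x,y)=\int_y^x(x-u)u^{-1}du$ and $\mathrm{kl}(x,y)=\int_y^x(x-u)\{u(1-u)\}^{-1}du$. Therefore, if $x$ and $y$ are within $o(1)$ of some $c\le1/2$,
$$\mathrm{kl}(x,y)=(1+o(1))\,d(x,y)/(1-c). \tag{A.2}$$
Since $\theta_k\le\bar\theta/\nu$ and $1-\theta_k\le1$,
$$I_\pi(\theta)\le\bar\theta\log(1/\nu)-(1-\bar\theta)\log(1-\bar\theta)\le H\bar\theta. \tag{A.3}$$

Let $S$ be a sum of independent Bernoulli variables with mean $M$. Chernoff's inequality bounds $P(S\le u)$ for $u\le M$, and $P(S\ge u)$ for $u\ge M$, by $e^{-d(u,M)}$. In particular, $P(|\sqrt S-\sqrt M|>\sqrt x)\le2e^{-x}$. For $N\sim\mathrm{Bin}(m,c)$, it also gives $P\{m\,\mathrm{kl}(N/m,c)>x\}\le2e^{-x}$. Thus $m\,\mathrm{kl}(N/m,c)$ is stochastically smaller than $\log2$ plus a standard exponential variable.

Under the basic setting, Chernoff's inequality and $K\le e^H$ show that $\max_k|\hat\pi_k/\pi_k-1|\le(H/n\nu)^{1/4}$ with probability tending to one. **In the proofs of the theorems and the corollary, we condition on labels with this property.** Then $\min_kn_k\to\infty$. Moreover, replacing $\pi$ by $\hat\pi$ changes $D$, $\mathrm{KL}$, $\mathrm{Ent}$ and $I$ by uniform factors $1+o(1)$, since the last two are minima of the first two.

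The first lemma uses an argument of Csiszár [7].

**Lemma 1.** *Condition on the labels, and consider a feature with parameter $\theta$ and estimator $\hat\theta$. For any convex $F:[0,1]^K\to[0,\infty]$,*
$$-\log Ee^{-F(\hat\theta)}\ge\inf_q\{F(q)+n\mathrm{KL}_{\hat\pi}(q,\theta)\}.$$

PROOF: We may assume that the expectation is positive. Let $P$ be the law of the column of observations of this feature. Let $Q\propto e^{-F(\hat\theta)}P$ and $q=E_Q\hat\theta$. The left side equals $E_QF(\hat\theta)+E_Q\log(Q/P)$. The first term is at least $F(q)$. Since $P$ is a product measure, the second is at least the sum of the marginal divergences, which is at least $n\mathrm{KL}_{\hat\pi}(q,\theta)$ by convexity. ∎

For $A,B>0$ and $h<B$, put $\Phi(h)=(1-h/B)^{-B/A}$. For scalars $f,g,c\ge0$, maximizing first over $f$ and then over $g$ gives
$$fh-Ad(g,c)-Bd(g,f)\le Ac\{\Phi(h)-1\}, \tag{A.4}$$
with equality at $g=c\Phi(h)$ and $f=g/(1-h/B)$. Now let $f$ be a positive vector with $h_k=\log(f_k/\bar f)<B$. Averaging (A.4) with $c=\bar g$ shows that
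$$\sum_k\pi_k\Phi(h_k)\le1\quad\Longrightarrow\quad\mathrm{Ent}_\pi(f)\le A\,\mathrm{Ent}_\pi(g)+BD_\pi(g,f). \tag{A.5}$$

**Lemma 2.** *(a) Let $H'\ge1$ and $1/A+H'/B\le1$. If $\theta\le e^{H'-1}c$ and $1-\theta\le e^{H'-1}(1-c)$, then $\mathrm{kl}(\theta,c)\le A\,\mathrm{kl}(q,c)+B\,\mathrm{kl}(q,\theta)$ for all $q\in[0,1]$.*

*(b) For any weights $\pi$, $\sqrt{\mathrm{Ent}_\pi(f)}\le\sqrt{\mathrm{Ent}_\pi(g)}+\sqrt{HD_\pi(g,f)}$. The same holds with $I_\pi$ and $\mathrm{KL}_\pi$ in place of $\mathrm{Ent}_\pi$ and $D_\pi$.*

PROOF: We have $\log\{A\Phi'(h)\}=-(B/A+1)\log(1-h/B)$ and $B/A+1\le B-H'+1$. For $0\le h\le H'-1$, this logarithm is at most $(B-H'+1)h/(B-h)\le h$. For $h<0$, it is at least $h$. Integrating from zero gives
$$A\{\Phi(h)-1\}\le e^h-1\qquad(h\le H'-1).$$
Taking $h=\log(f/c)$ in (A.4) yields $d(f,c)\le Ad(g,c)+Bd(g,f)$ for $0<f\le e^{H'-1}c$. Zero arguments are handled by adding a constant to all arguments and letting it tend to zero. Adding the inequalities for the outcomes 0 and 1 proves (a).

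For (b), take $H'=H$. Since $h_k\le H-1$ and $\sum_k\pi_ke^{h_k}=1$, the premise of (A.5) holds. Its conclusion extends to nonnegative $f$ as before, and to $I_\pi,\mathrm{KL}_\pi$ by addition. Minimizing over $A$ and $B$ finishes the proof. ∎

The next lemma reduces any number of classes to two. It uses a sign-change argument of Karlin–Novikoff type [17]. An analogous dependence on the smallest probability is known for logarithmic Sobolev constants [9].

**Lemma 3.** *Let $x,y>0$. If $\mathrm{Ent}_\pi(g)\le x$ and $D_\pi(g,f)\le y$, then $\mathrm{Ent}_\pi(f)\le\Psi_\nu(x,y)$.*

PROOF: As above, we may assume that $f$ is positive and nonconstant. Regard $W=f/\bar f$ as a random variable under $\pi$. Then $EW=1$ and $0<EW\log W<\log(1/\nu)$. By continuity, there is a variable $W'$ taking values $a_1>1>a_2>0$ with probabilities $\nu,1-\nu$, such that $EW'=1$ and $EW'\log W'=EW\log W$.

Put $G(u)=P(W'>u)-P(W>u)$ and $a_*=\max W$. The matched moments give
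$$\int_0^\infty G(u)\,du=\int_0^\infty G(u)\log u\,du=0.$$
Since $P(W=a_*)\ge\nu$, we have $G\le0$ on $[a_2,a_*)$, while $G\ge0$ elsewhere. If $a_*>a_1$, then $G(u)\log(u/a_2)$ would be nonpositive everywhere and negative on $(a_1,a_*)$. This contradicts the last display, so $a_*\le a_1$.

Let $h'=(\log a_1,\log a_2)$. Maximize $E_\nu(f'h')$ over positive vectors $f',g'$ and positive scalars $c$, subject to $D_\nu(g',c)\le x$ and $D_\nu(g',f')\le y$. Since $E_\nu e^{h'}=1$, we have $E_\nu(f'h')\le\mathrm{Ent}_\nu(f')$. So the value $v$ is at most $\Psi_\nu(x,y)$, which is finite by Lemma 2. The problem is convex and strictly feasible. Lagrange duality therefore gives $A,B\ge0$ with
$$F:=E_\nu(f'h')-AD_\nu(g',c)-BD_\nu(g',f')\le v-Ax-By$$
for all positive $f',g',c$. By homogeneity, $F\le0$ and $Ax+By\le v$. Taking $f'=g'=(a_1,a_2)$ and $c=1$ shows that $A\ge1$. Letting $f'_1\to\infty$ shows that $B>\log a_1$. The equality case of (A.4) then gives $E\Phi(\log W')\le1$.

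The function $\psi(h)=\Phi'(h)e^{-h}$ is log-convex, hence convex, on $h<B$. Also,
$$E\Phi(\log W')-E\Phi(\log W)=\int_0^{a_1}G(u)\psi(\log u)\,du.$$
Subtract from $\psi$ the affine function that agrees with it at $\log a_2$ and $\log a_*$. This leaves the integral unchanged and makes the integrand nonnegative. Hence $E\Phi(\log W)\le1$, and (A.5) gives $\mathrm{Ent}_\pi(f)\le Ax+By\le\Psi_\nu(x,y)$. ∎

The lower bounds compare the likelihood ratios of relevant and irrelevant features, as in [3].

**Lemma 4.** *Let $P_0,P_1,Q$ be probability mass functions on $\{0,1\}^n$. Suppose that, for a fixed $\delta>0$, the event $\mathcal E=\{Q\le p^{1-\delta}P_0,\ Q\le s^{1-\delta}P_1\}$ has $Q(\mathcal E)\to1$. Suppose also that $s\to\infty$ or $Q=P_1$. Draw a uniformly random set $\mathcal M$ of $s$ features. Generate independent columns from $P_1$ on $\mathcal M$ and from $P_0$ elsewhere. Then every procedure recovers $\mathcal M$ with probability tending to zero.*

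PROOF: Fix $\alpha\in(0,1)$ and put $R=P_1/P_0$. Choose $\rho\in(0,\infty)$ with $Q(R\ge\rho\mid\mathcal E)\ge\alpha$ and $Q(R\le\rho\mid\mathcal E)\ge1-\alpha$. Then $P_0(R\ge\rho)\ge\alpha Q(\mathcal E)p^{\delta-1}$. So the number $N_0$ of irrelevant columns with $R\ge\rho$ diverges in probability.

Similarly, $P_1(R\le\rho)\ge(1-\alpha)Q(\mathcal E)s^{\delta-1}$, and the last factor can be dropped if $Q=P_1$. In either case, some relevant column has $R\le\rho$ with probability at least $1-\alpha-o(1)$. Exchanging it with any of the $N_0$ columns does not reduce the likelihood. The posterior probability of the true set is then at most $1/N_0$.

The probability that a procedure is correct while its output has posterior probability at most $\alpha$ is at most $\alpha$. Hence its success probability is at most $2\alpha+o(1)$, and $\alpha$ is arbitrary. ∎

We now turn to the weights (4). Let $N\sim\mathrm{Bin}(m,\theta)$, and write
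$$\lambda=mc,\quad r=\frac\theta c,\quad\Delta=m\,\mathrm{kl}(\theta,c),\quad\chi=\frac{m(\theta-c)^2}{c(1-c)},\quad\rho=\frac{\theta(1-\theta)}{c(1-c)}.$$
By (A.1), $\Delta\le\chi$. Since $(1-c)U\ge N(N-1)/\lambda+\lambda-2N\ge2\sqrt{N(N-1)}-2N$,
$$U\ge-4\cdot\mathbb 1(N\ge1). \tag{A.6}$$
In terms of the Bernoulli summands $\xi_i$ of $N$, the numerator of $U$ is $\sum_{i\ne i'}(\xi_i-c)(\xi_{i'}-c)$. Centering them at $\theta$ gives
$$EU=\chi,\qquad EU^2=\frac{2m}{m-1}\rho^2+4\rho\chi+\chi^2\le(2\rho+\chi)^2. \tag{A.7}$$

**Lemma 5.** *For every $\delta\in(0,1)$ there are $\tau_0>0$ and $m_0$ with the following property. If $m\ge m_0$, $0<c\le1/2$, $0<b\le\tau\le\tau_0$ and $b\{1+\log\max(r,2)\}\le1-\delta$, then*
$$-\frac1b\log E\,w_{m,c}(N)^{-b/\tau}\ge(1-\delta)\Delta-(\tau+b)\,r\,\mathbb 1(\lambda\ge\tau^{3/2})-\delta\tau(1+r). \tag{A.8}$$

PROOF: Otherwise (A.8) fails along a sequence with $\tau\to0$ and $m\to\infty$. After passing to a subsequence, one of the following cases applies.

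*Case 1: $\Delta>\tau^{-1/2}$.* By (A.6), $\log w\ge-5\tau$ and $\log w\ge Z/2-3\log(1/\tau)$. Average these bounds with weights $1-2\tau/\delta$ and $2\tau/\delta$ to get
$$\log w\ge\tau Z/\delta-O(\tau\log(1/\tau)).$$
Lemma 1 for one class, together with Lemma 2(a) for $A=1/\delta$ and $B=1/b$, gives $Ee^{-bZ/\delta}\le e^{-b\Delta}$. So the left side of (A.8) is at least $\Delta-O(\log(1/\tau))=(1-o(1))\Delta$.

In the remaining cases $\Delta\le\tau^{-1/2}$. Put $\kappa=\tau+b$ and $\phi(u)=\{1-(1+\tau u)^{-b/\tau}\}/b$. The left side of (A.8) is at least $E\phi(U)$. We have $\phi(0)=0$, $\phi'(u)=(1+\tau u)^{-\kappa/\tau}\ge e^{-\kappa u}$, and $\phi''\ge-(1+o(1))\kappa$ on $[-4,\infty)$. Jensen's inequality and Taylor's formula give
$$\phi(u)\ge ue^{-\kappa u/2}\ \ (u\ge0),\qquad\phi(u)\ge u-(1+o(1))\kappa u^2/2\ \ (u\ge-4). \tag{A.9}$$

*Case 2: $r\to\infty$.* Here $\Delta\sim\lambda r\log r$ and $\chi\sim\lambda r^2$. Put $a=2\Delta/\chi=O(\log r/r)$. By monotonicity, (A.6) and (A.9),
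$$\phi(U)\ge\phi(aU)-5\cdot\mathbb 1(N\ge1)\ge aU-\kappa a^2U^2-5\cdot\mathbb 1(N\ge1).$$
Using (A.7), $\rho\le2r$ and $P(N\ge1)\le\lambda r$, we obtain
$$E\phi(U)\ge2\Delta-O(\tau\log^2r+\tau\Delta^2)-5\lambda r\ge\Delta-o(\tau r).$$

*Case 3: $r=O(1)$ and $\lambda/\tau\to\infty$.* By (A.1), $\chi=O(\Delta)$, so $\tau\chi\to0$. Then (A.7) and (A.9) give $E\phi(U)\ge(1-o(1))\chi-\kappa\rho^2-o(\tau)$. Since $|\rho-1|\le2|r-1|\le2\sqrt{\chi/\lambda}$,
$$\kappa|\rho^2-r|=O\big(\sqrt{\tau/\lambda}\,\sqrt{\tau\chi}\big)=o(\tau+\chi).$$
Hence $E\phi(U)\ge(1-o(1))\Delta-\kappa r-o(\tau)$, and the indicator in (A.8) equals one.

*Case 4: $r=O(1)$ and $\lambda\asymp\tau$.* The indicator again equals one. We have $U\sim\lambda$ at $N=0$, $U\to-2$ at $N=1$, and $U\ge2/\lambda-4$ for $N\ge2$. Also $P(N=0)\to1$, $P(N=1)\le\lambda r$ and $P(N=2)=(1+o(1))\lambda^2r^2/2$. By (A.9),
$$E\phi(U)\ge\lambda(1-2r+r^2e^{-\kappa/\lambda})-o(\tau).$$
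Since $\Delta=\lambda(r\log r-r+1)+o(\tau)$ and $z-1\ge\log z$,
$$E\phi(U)-\Delta\ge\lambda r(re^{-\kappa/\lambda}-1-\log r)-o(\tau)\ge-\kappa r-o(\tau).$$

*Case 5: $r=O(1)$ and $\lambda=o(\tau)$.* Here $\Delta=o(\tau)$ and $E\phi(U)\ge-5\lambda r=-o(\tau)$.

In every case (A.8) holds eventually, which is a contradiction. ∎

## APPENDIX B. PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* If feature $j$ is irrelevant with frequency $c$, then $n\hat I_j\le\sum_kn_k\mathrm{kl}(\hat\theta_{kj},c)$. The summands are independent, so the sum is stochastically smaller than $K\log2+\chi^2_{2K}/2$. By [19, Lemma 1], $P(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$. Hence $j$ is selected with probability at most $e^{-x}=1/(pL)$.

Now let $j$ be relevant, with parameter $\theta$. The set $\{q:nI_{\hat\pi}(q)\le t\}$ is convex, because $I_{\hat\pi}$ is a partial minimum of a jointly convex function. Apply Lemma 1 with $F=0$ on this set and $F=\infty$ outside it. If $j$ is missed with probability greater than $e^{-y}$, there is a $q$ such that
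$$nI_{\hat\pi}(q)\le t,\qquad n\mathrm{KL}_{\hat\pi}(q,\theta)\le y. \tag{B.1}$$
By Lemma 2(b), this contradicts the assumed signal strength. A union bound completes the proof. ∎

*Proof of Proposition 2.* Monotonicity and homogeneity follow from (2), and the upper bound from Lemma 2(b). With $z=x/\log(1/\nu)$, the pair $g=(z/\nu,0)$, $f=((z+y)/\nu,0)$ is feasible. It has $\mathrm{Ent}_\nu(f)=x+y\log(1/\nu)$. Since $\ell\le L$, these bounds give $V/2\le\Psi\le2V$.

Let $u$ be the two-point vector with mean 0, variance 1 and third moment $\gamma=(1-2\nu)/\sqrt{\nu(1-\nu)}$. For fixed $\nu$ and small $a,b$, Taylor expansion gives
$$\sqrt{2D_\nu(1+au,1+bu)}=|b-a|\{1-\gamma(a+2b)/6+O(a^2+b^2)\}.$$
For large $c$, choose $0\le a\le b=O(c^{-1/2})$ so that $g=c(1+au)$ and $f=c(1+bu)$ meet both constraints in (2) with equality. Applying the expansion to the three divergences gives
$$\sqrt{\mathrm{Ent}_\nu(f)}=\sqrt x+\sqrt y+\sqrt{c/2}\,\{\gamma b(b-a)/6+O(c^{-3/2})\}.$$
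Letting $c\to\infty$ proves the remaining bound in (3). If $y>0$ and $\nu<1/2$, then $\gamma b(b-a)\asymp1/c$, so that bound is strict.

Finally, let $\nu=1/2$ and $1/A+1/B=1$. We claim that $\Phi(h_+)+\Phi(h_-)\le2$ for $h_\pm=\log(1\pm z)$ and $0\le z<1$. Equality holds at $z=0$. The derivative in $z$ is $\psi(h_+)-\psi(h_-)$, where $\psi(h)=\Phi'(h)e^{-h}$ satisfies
$$B\log\{A\psi(h)\}=\int_0^h\frac{v\,dv}{1-v/B}.$$
Replacing $B$ by 1 increases the integral at $h_+$ and decreases it at $h_-$. The resulting values are $-\log\{1-d(1\pm z,1)\}$. Since $d(1+z,1)\le d(1-z,1)$, we get $\psi(h_+)\le\psi(h_-)$, which proves the claim. Now (A.5) gives $\Psi_{1/2}(x,y)\le Ax+By$, whose infimum over $A,B$ is $(\sqrt x+\sqrt y)^2$. ∎

## APPENDIX C. PROOF OF THEOREM 1

By passing to subsequences, we may assume that $H\ell/L\to\zeta\in[0,\infty]$. If $\zeta=0$, then (3) gives $\Psi\sim L$. If $\zeta=\infty$, then $H\to\infty$ and $\Psi\sim H\ell$.

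*Upper bound.* Put $y=\ell+\sqrt{V/H}$. Then $se^{-y}\to0$, $t=L+o(V)$ and $Hy=H\ell+o(V)$. It follows that $\Psi_\nu(t,y)\sim\Psi$. For $\zeta\in\{0,\infty\}$, this comes from (3). Otherwise $t\sim L$ and $y\sim\ell$, and it comes from monotonicity and homogeneity.

Irrelevant features were handled in Appendix B. Suppose that a relevant feature $j$ is missed with probability greater than $e^{-y}$, so that (B.1) holds for some $q$. By symmetry, assume $\bar\theta\le1/2$. Lemma 2(b) gives $nI_j=O(V)$. By Pinsker's inequality and $V=o(n\nu)$, all coordinates of $\theta$ and $q$ lie within $o(1)$ of $\bar\theta$.

Put $f=n\theta/(1-\bar\theta)$ and $g=nq/(1-\bar\theta)$. By (A.2), $\mathrm{Ent}_\pi(g)\le(1+o(1))t$ and $D_\pi(g,f)\le(1+o(1))y$. Lemma 3 gives, uniformly,
$$nI_j=(1+o(1))\mathrm{Ent}_\pi(f)\le(1+o(1))\Psi.$$
This contradicts $nI_j\ge(1+\varepsilon)\Psi$. Hence the error probability is eventually at most $1/L+se^{-y}$.

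*Lower bound.* Fix a small $\delta>0$. We construct two-point vectors $f,g$ with coordinates $o(n)$ such that
$$\mathrm{Ent}_\nu(g)\le(1-2\delta)L,\quad D_\nu(g,f)\le(1-2\delta)\ell,\quad g\le f/\delta,\quad\mathrm{Ent}_\nu(f)\ge(1-O(\sqrt\delta))\Psi. \tag{C.1}$$
If $\zeta=0$, take $f=g=((1-2\delta)L/\{\nu\log(1/\nu)\},0)$. If $\zeta=\infty$, take $g=0$ and $f=((1-2\delta)\ell/\nu,0)$.

Otherwise choose $(f_0,g)$ feasible for $\Psi_\nu((1-3\delta)L,(1-3\delta)\ell)$ with $\mathrm{Ent}_\nu(f_0)\ge(1-4\delta)\Psi$. Put $f=(1-\delta)f_0+\delta g$. By convexity, $D_\nu(g,f)\le(1-3\delta)\ell$ and $D_\nu(f,f_0)\le\delta\ell$. Lemma 2(b) gives $\sqrt{\mathrm{Ent}_\nu(f)}\ge\sqrt{\mathrm{Ent}_\nu(f_0)}-\sqrt{\delta H\ell}$, so (C.1) holds.

It remains to make these coordinates $o(n)$. By (A.1), their square roots are within $2\sqrt{L/\nu}$ of $\sqrt c$, where $c=\bar g$. Let $c'=\sqrt{nL/\nu}$, so that $L/\nu=o(c')$ and $c'=o(n)$. If $c\le c'$, nothing is needed. If $c>c'$, apply the map $u\mapsto c'+(u-c)\sqrt{c'/c}$ to every coordinate. The coordinates are $(1+o(1))c$ before this change and $(1+o(1))c'$ after it. Since $d(u,v)=(1+o(1))(u-v)^2/(2v)$ when $u/v\to1$, the three divergences change by factors $1+o(1)$. So (C.1) is preserved.

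Assume $\pi_1=\nu$. Let $P_1$ be the law of a column with frequency $f_1/n$ in class 1 and $f_2/n$ in the other classes. Define $Q$ from $g$ in the same way, and let $P_0$ have constant frequency $\bar g/n$. A feature with law $P_1$ has $nI_j\ge\mathrm{Ent}_\nu(f)\ge(1-\varepsilon)\Psi$ if $\delta$ is small.

By (A.2), the $Q$-means of $\log(Q/P_0)$ and $\log(Q/P_1)$ are at most $(1-2\delta+o(1))L$ and $(1-2\delta+o(1))\ell$. For the variances we use
$$z\log^2z\le(2+\log_+z)\,d(z,1).$$
This follows from $e^u\ge1+u+u^2/2$ and $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. The likelihood ratios of a single observation are at most $1/\nu$ and $1/\delta$, respectively. So the variances are $O(HL)$ and $O(\ell)$ for fixed $\delta$.

Since $H=o(V)$, we have $H=o(L)$ unless $\zeta=\infty$, in which case $Q=P_0$. Likewise $\ell\to\infty$ unless $\zeta=0$, in which case $Q=P_1$. Chebyshev's inequality thus verifies the conditions of Lemma 4. The worst-case success probability is at most the average one, so $\Psi$ is necessary. ∎

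## APPENDIX D. PROOF OF THEOREM 2

*Part (a).* We have $\tau\sim\sqrt{\nu L}\to0$ and $H\to\infty$. We may replace $\ell$ by $\max(\ell,1)$, which changes $\Gamma$ by $o(\Gamma)$.

Fix a feature and one of its two codings. We bound the probability that this coding is used and an error occurs. Summing over the codings costs a factor of two. Let $S$ be the column sum and $M=ES$, and write $W(c)=\sum_k\log w_{n_k,c}(N_k)$. Let $\mathcal G$ be the set of integers $z$ with $1\le z\le\sqrt{n/2}$ and $|z-\sqrt M|\le\sqrt{2L}+1$. Then $|\mathcal G|=O(\sqrt L)$. The event that $1\le S\le n/2$ and $\lfloor\sqrt S\rfloor\notin\mathcal G$ has probability at most $2p^{-2}$.

First suppose that the feature is irrelevant, with frequency $\theta$. Write $P_c$ for the law of a column of constant frequency $c$. At any outcome with $\lfloor\sqrt S\rfloor=z\in\mathcal G$, and with $c=z^2/n$,
$$P_\theta\le P_{S/n}=e^{n\,\mathrm{kl}(S/n,c)}P_c\le e^8P_c,$$
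by (A.1) and $0\le S-z^2\le2z$. Under $P_c$, we have $EU=0$ and $Ee^{Z/2}\le2\sqrt2<3$. Since $K\tau^3\le\tau L$,
$$P_c\{W(c)>\tilde t\}\le(1+3\tau^3)^Ke^{-\tilde t}\le1/(pL).$$
Hence the probability of any false selection is $O(L^{-1/2})$. This step uses only $\tau<1/4$ and $n_k\ge2$.

Now suppose that the feature is relevant, so that $J:=nI_{\hat\pi}(\theta)\ge(1+\varepsilon-o(1))\Gamma$. By (6), $\Gamma\ge H\ell+2\sqrt{L/\nu}$. Thus (A.3) gives
$$M\ge J/\hat H\ge(1+\varepsilon/2)\{\ell+2\sqrt{L/\nu}/H\},$$
and the second term in braces diverges. Choose a constant $\alpha\in(0,1)$ with $(1+\varepsilon/2)d(\alpha,1)\ge1$. Chernoff's inequality gives $P(S\le\alpha M)=o(1/s)$. So it suffices to bound $P\{W(c)\le\tilde t\}$ for each fixed $c=z^2/n$ with $z\in\mathcal G$ and $z^2\ge\alpha M/4$.

Put $r_k=\theta_k/c$ and $\lambda_k=n_kc$. Then
$$\sum_kr_k\le\frac M{\hat\nu z^2}\le\frac4{\alpha\hat\nu},\qquad\sum_kr_k\mathbb 1(\lambda_k\ge\tau^{3/2})\le\frac{1+o(1)}\nu. \tag{D.1}$$
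To see the second bound, note that $z^2\sim M$ if $M>L\tau^{-1/4}$. Otherwise the sum is at most $M\tau^{-3/2}\le\tau^{1/4}/\hat\nu$, because $\sum_k\lambda_kr_k=M$.

Fix a small $\delta>0$ and set $b=(1-2\delta)\min\{\sqrt{\nu\ell},1/H\}$. Eventually $b\le\tau$, and (D.1) gives $1+\log\max(r_k,2)\le H+O(1)$. So Lemma 5 applies to every class. The classes are independent, and $\sum_kn_k\mathrm{kl}(\theta_k,c)\ge J$. Markov's inequality therefore gives
$$\frac1b\log P\{W(c)\le\tilde t\}\le\frac{\tilde t}\tau-(1-\delta)J+(1+o(1))\frac{\tau+b}\nu+\frac{\delta\tau(1+4/\alpha)}{\hat\nu}.$$
Here $\tilde t/\tau+\tau/\nu\sim2\sqrt{L/\nu}$ and $b/\nu+\ell/b\le(\Gamma-2\sqrt{L/\nu})/(1-2\delta)$. If $\delta$ is small enough in terms of $\varepsilon$, it follows that eventually
$$P\{W(c)\le\tilde t\}\le\exp(-\ell-\varepsilon b\Gamma/2).$$
Since $b\Gamma\ge\sqrt L$ eventually, a union bound over $\mathcal G$ and the relevant features proves (a).

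*Part (b).* We use a product prior, as is usual in minimax testing [16], under which a rare word is absent from a random set of classes. We also add a concentrated signal that may leave no trace in the sample. A related example produces the logarithmic factor in [1, Section 2.2].

Here $\nu=1/K$. Put $x=\min(\ell,K/H^2)$ and $y=\ell-x$, so that
$$\Gamma=2\sqrt K(\sqrt L+\sqrt x)+Hy.$$
Along subsequences, either $s$ is bounded or $s\to\infty$. In the first case, reset $x=y=0$. In the second, $x\to\infty$. Also reset $y=0$ if $y\le K/H^3$. These changes alter the right side by $o(\Gamma)$, since $y>0$ implies $\Gamma\ge K/H$.

Fix a small $\delta>0$, and define
$$\lambda=(L/K)^{1/4},\quad c=\frac{\lambda K}n,\quad v_0=\frac{2(1-\delta)}\lambda\sqrt{\frac LK},\quad v_1=v_0+\frac{2(1-\delta)}\lambda\sqrt{\frac xK}.$$
All four tend to zero. Let $\Pi_v$ put mass $v$ at 0 and mass $1-v$ at $c/(1-v)$. Define three laws for a column.

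- Under $P_0$, every class has frequency $c$.
- Under $P_1$, $\theta_1=(1-2\delta)yK/n$, and $\theta_2,\dots,\theta_K$ are drawn independently from $\Pi_{v_1}$.
- Under $Q$, $\theta_1=0$, and $\theta_2,\dots,\theta_K$ are drawn independently from $\Pi_{v_0}$.

The assumption in (b) ensures that $yK/n\to0$. If $s$ is bounded, then $Q=P_1$.

We first check the signal strength. Let $K_0$ count the zeros among $\theta_2,\dots,\theta_K$ under $P_1$. Since $Kv_1/L\to\infty$, we have $|K_0-Kv_1|\le\delta Kv_1$ except with probability $o(1/p)$. On this event $\mu:=n\bar\theta/K\sim\lambda$, because $y/K\le\lambda^4$. Therefore
$$nI_\pi(\theta)\ge\sum_kd(n\theta_k/K,\mu)\ge K_0\mu+d((1-2\delta)y,\mu)\ge(1-O(\delta))\Gamma.$$
The last step uses $\log y\ge(1-o(1))H$ when $y>0$. Thus, for small $\delta$, all $s$ independently drawn relevant features have $nI_j\ge(1-\varepsilon)\Gamma$ with prior probability tending to one.

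It remains to verify the conditions of Lemma 4. Under $Q$, class 1 contributes $o(1)$ to $\log(Q/P_0)$ and $(1-2\delta+o(1))y$ to $\log(Q/P_1)$.

For any other class, the likelihood ratios depend only on its count $N$. Let $p_v$ be the law of this count under $\Pi_v$. The class size $m$ satisfies $mc\sim\lambda$. Uniformly for $0\le v\le v_1$ and $1\le N\le m$,
$$\frac\partial{\partial v}\log p_v(N)=\frac{N-1}{1-v}+O(\lambda),\qquad p_v(N)\le\frac{(2\lambda)^N}{N!},\qquad p_v(2)\sim\frac{\lambda^2}2.$$
For $v\in\{0,v_1\}$, put $R=p_{v_0}/p_v$ and $\eta=|v-v_0|$. Integrating the derivative gives $R(1)-1=O(\lambda\eta)$, $|R(2)-1|=(1+o(1))\eta$ and $|R(N)-1|\le4^N\eta$ for $N\ge3$. Since both laws have total mass one, $R(0)-1=O(\lambda^2\eta)$. Hence
$$\sum_{N\ne2}p_v(N)\{R(N)-1\}^2=O(\lambda^3\eta^2).$$
Use $z^{1+\delta}\le1+(1+\delta)(z-1)+\delta(z-1)^2$ for $N\ne2$, and Taylor's formula for $N=2$. This yields
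$$E_QR^\delta=\sum_Np_v(N)R(N)^{1+\delta}\le1+(1+o(1))\,\delta(1+\delta)\lambda^2\eta^2/4.$$

The quantity $K\lambda^2\eta^2/4$ equals $(1-\delta)^2L$ for $v=0$ and $(1-\delta)^2x$ for $v=v_1$. Since $(1+\delta)(1-\delta)^2<1-\delta$, independence and Markov's inequality show that
$$\log(Q/P_0)\le(1-\delta)L,\qquad\log(Q/P_1)\le(1-\delta)(x+y)\le(1-\delta)\ell$$
with $Q$-probability tending to one. By Lemma 4, the average success probability of any procedure tends to zero. The prior gives mass tending to one to $\mathcal P((1-\varepsilon)\Gamma/n)$, which proves (b). ∎

## APPENDIX E. PROOF OF COROLLARY 1

The bounds on false selections in Appendices B and D hold for every $K$. So the union attains any sequence that one of its two members attains.

Every subsequence has a further subsequence of one of the following three types.

If $K=o(V)$, then $H\le K=o(V)$ and Theorem 1 applies. By (3), $\Psi\ge H\ell$. Hence $\Gamma\le2\sqrt{KL}+K/H+H\ell\le(1+o(1))\Psi$.

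If $K/L\to\infty$, Theorem 2 applies. Here $L=o(\Gamma)$ and $H\ell\le\Gamma$, so (3) gives $\Psi\le(1+o(1))\Gamma$.

Otherwise $K\asymp L\asymp V$. Then $H\sim\log L$, so this type cannot occur when $\ell\log L/L\to\infty$. Proposition 1 with $y=\ell+L/H$ shows that a constant multiple of $L$ is attained. The construction $f=g$ in Appendix C needs only $H=o(L)$ and $L=o(n\nu)$, and it shows that $L$ is necessary. ∎

## REFERENCES

[1] Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2020). Near-optimal learning of tree-structured distributions by Chow–Liu. arXiv:2011.04144. (This answers a question raised in [5].)

[2] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* **46** 1837–1875.

[3] Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics* **51** 312–333.

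[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48** 1148–1185.

[5] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Testing conditional independence of discrete distributions. arXiv:1711.11560.

[6] Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95** 759–771.

[7] Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* **12** 768–793.

[8] Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association* **110** 630–641.

[9] Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* **6** 695–750.

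[10] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70** 849–911.

[11] Guan, G., Shan, N. and Guo, J. (2018). Feature screening for ultrahigh dimensional binary data. *Statistics and Its Interface* **11** 41–50.

[12] Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.

[13] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* **36** 369–401.

[14] Huang, D. and Meyn, S. (2012). Generalized error exponents for small sample universal hypothesis testing. arXiv:1204.1563.

[15] Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. *Journal of Business and Economic Statistics* **32** 237–244.

[16] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

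[17] Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* **13** 1251–1279.

[18] Kipnis, A. (2023). The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.

[19] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28** 1302–1338.

[20] Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

[21] Ni, L. and Fang, F. (2016). Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification. *Journal of Nonparametric Statistics* **28** 515–530.

[22] Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. arXiv:2506.03894.

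[23] Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
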